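# Spurious Alignment of High-Dimensional Data Sources with Applications in Minimal MMD Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $S$ distributions on $\mathbb R^p$, one per data collection site, and search for a projection under which they agree in Gaussian-kernel maximum mean discrepancy (MMD). We ask how small the minimal MMD must be even when the sites have almost nothing in common. We assume that each site is whitened, that the Euclidean norm has the same law at all sites, and that the norm exceeds a fixed multiple of $\sqrt p$ with probability at most $1/p$.

For one-dimensional projections and large $p$, we determine the worst case up to constants. For two sites it is $(\log p)/p$, whereas a random projection guarantees only $p^{-1/2}$. For a projection shared by $2\le S\le\sqrt p$ sites it is $(S/p)\log(2\sqrt p/S)$. For more sites it is $\min\{1,\sqrt{\log(2S/\sqrt p)/p}\}$. In any fixed projection dimension, the same rates hold up to logarithmic factors.

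We apply this to the minimal MMD test of Zhou et al., run over one-dimensional projections with its distribution-free threshold. Its power against every such pair is at most its level until the sample size has order $p^2/\log^2p$. Some such pair is detected with order $p^2\log^3p$ samples.

## 1 Introduction

Data from different sites are often transformed before they are pooled, and the transformation is usually fitted by making the sites look alike. Zhou et al. [1] turned this practice into a hypothesis test. They minimize the MMD over a class of transformations, and reject the hypothesis that the sites can be matched if the minimum is large. Their framework includes the domain invariant projections of [2], and it also lets each site use its own transformation.

Their power guarantee [1, Theorem 4.3(b)] subtracts a sampling error from the population minimal MMD, which is left as an unknown positive number. Sharper concentration inequalities can reduce the sampling error, but they cannot increase that number. We show that, over projections of whitened high-dimensional data with matching norms and a mild tail condition, the number is always small. We also find how large it can be.

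**A Motivating Example.** Let the source be uniform on the $2p$ points $\pm\sqrt p\,e_i$, and let the target be uniform on the sphere of radius $\sqrt p$. Both have mean zero and identity covariance. Every projection of the source is discrete and every projection of the target is continuous, so no projection matches them. Yet some direction brings them within $O((\log p)/p)$ in MMD. This does not depend on the symmetry of the example: it holds for any two whitened distributions on that sphere.

This paper makes the following **key contributions**, under assumptions (A1)–(A3) of Section 4.

**a)** We prove that a chosen projection aligns two sites almost quadratically better than the guarantee for a random one. No independence or fourth-order correlation condition is needed.

**b)** We construct examples showing that, for one-dimensional projections, our rates are exact for every number of sites, including the logarithms.

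**c)** We show that the rate for a shared projection changes form at $S\asymp\sqrt p$. The bounds for site-specific projections do not depend on $S$.

**d)** We show that $p^2$, up to logarithms, is the sample size at which the test of [1] over one-dimensional projections first has power against some pair in this class.

## 2 Background

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. Write $\widehat\mu$ for the characteristic function of a law $\mu$. We use the kernel $\mathcal K(u,v)=e^{-|u-v|^2/2}$ on $\mathbb R^q$. Its MMD [3] is

$$
\mathrm{MMD}(\mu,\nu)=\|\widehat\mu-\widehat\nu\|, \tag{1}
$$

where $\|\cdot\|$ is the norm of $H=L^2(\gamma_q;\mathbb C)$. We regard $H$ as a real Hilbert space.

Let $\mathcal W=\{W\in\mathbb R^{p\times q}:W^TW=I_q\}$. For $\mathbf x\sim P$ on $\mathbb R^p$, define two laws on $\mathbb R^q$:

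- $P^W$ is the law of the projection $W^T\mathbf x$.
- $\overline P$ is the law of $|\mathbf x|Z/\sqrt p$, where $Z\sim\gamma_q$ is independent of $\mathbf x$.

The law $\overline P$ is a Gaussian scale mixture. It depends on $P$ only through the law of the norm.

### 2.1 Related Work

Earlier work falls into two groups. The first concerns domain adaptation and kernel tests. Uniform concentration of the empirical MMD over transformations is studied in [1, 4], and the loss of power of kernel tests in high dimension in [5]. Invariant representations are also known to be insufficient for transferring labels [6, 7]. The obstruction studied here involves neither sampling nor labels.

The second group concerns projections of high-dimensional measures. Sudakov [8] and Diaconis and Freedman [9] initiated the study of typical projections, which for whitened data are close to $\overline P$. The sharpest general estimates we know are those of Bobkov, Chistyakov and Götze [10]. For whitened laws on a sphere, the typical error is at most of order $p^{-1/2}$ up to logarithms, and this order is attained.

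Faster rates have required more structure. Klartag and Sodin [11] obtain $1/p$ for independent coordinates with bounded fourth moments. The rate $(\log p)/p$ is obtained in [12] for symmetric laws under a variance bound on all quadratic forms. These results use Kolmogorov distance and hold for typical directions. Specially chosen projections are studied in [13], which finds nearly radial marginals, and in [14], which treats Gaussian point clouds.

*Overview:* Our two-site bound is closest to [11, 12]. We remove their structural assumptions, at the price of choosing the direction and using a smooth metric. Our main tool is localization by repeated bisection, as developed by Lovász and Simonovits [15] and, for several constraints, by Gromov [16] and Fradelizi and Guédon [17]. Lemma A.1 is a version of that known principle. To our knowledge, the resulting alignment rates and the matching examples are new.

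## 3 Model

Given sites $P_1,\dots,P_S$, define

$$
\mathcal M_{\rm shared}=\min_{W\in\mathcal W}\max_{s,s'}\mathrm{MMD}(P_s^W,P_{s'}^W),\qquad
\mathcal M_{\rm own}=\min_{W_1,\dots,W_S\in\mathcal W}\max_{s,s'}\mathrm{MMD}(P_s^{W_s},P_{s'}^{W_{s'}}).
$$

*Remarks:* For $S=2$, the first quantity is the population MMD objective of [2]. The second is its extension in [1] to domain-specific transformations. Always $\mathcal M_{\rm own}\le\mathcal M_{\rm shared}$.

### 3.1 Minimal MMD test statistic

For two sites, take independent samples of sizes $n$ and $m$. Let $\widehat{\mathcal M}$ be the global minimum, over the allowed transformations, of the MMD between the transformed empirical measures. The null hypothesis is that some allowed transformations make the two population laws equal. The level-$\alpha$ test given by [1, Theorem 4.3(a)] rejects when

$$
\widehat{\mathcal M}>\sqrt{2\Big(\frac1n+\frac1m\Big)\log\frac1\alpha}+\frac2{\sqrt n}+\frac2{\sqrt m}. \tag{2}
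$$

## 4 Alignment Rates

Fix $q\ge1$ and $B\ge3$, and let $p\ge\max(q,4)$. Unless stated otherwise, $c,C,p_0$ and the constants in $\asymp$ are positive and depend only on $q$ and $B$. We use three assumptions.

**(A1)** At each site, $\mathbb E\mathbf x=0$ and $\mathbb E\mathbf x\mathbf x^T=I_p$.

**(A2)** At each site, $\Pr(|\mathbf x|>B\sqrt p)\le1/p$.

**(A3)** The law of $|\mathbf x|$ is the same at all sites.

The rates are expressed through

$$
\rho_q(p,S)=
\begin{cases}
\dfrac Sp\log^q\dfrac{2\sqrt p}{S},&1\le S\le\sqrt p,\\[2ex]
\min\Big\{1,\sqrt{\dfrac{\log(2S/\sqrt p)}p}\Big\},&S>\sqrt p.
\end{cases}
$$

All proofs are in the supplementary material.

### 4.1 Upper Bounds

**Theorem 4.1 (Spurious alignment).** *(a) Under (A1) and (A2), there is $W\in\mathcal W$ such that*

$$
\max_{s\le S}\mathrm{MMD}(P_s^W,\overline P_s)\le C\rho_q(p,S).
$$

*(b) If $q=1$ and $S\le2$, then (A1) alone gives the same conclusion with the bound $Cp^{-3/4}\log^{1/4}p$.*

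**Corollary 4.2 (Normal approximation).** *Suppose each site satisfies (A1) and $\mathrm{Var}(|\mathbf x|^2)\le\sigma^2p$. Then some $W\in\mathcal W$ satisfies*

$$
\max_{s\le S}\mathrm{MMD}(P_s^W,\gamma_q)\le C_{q,\sigma}\,\rho_q(p,S).
$$

*Remarks:* Neither result uses (A3). For two sites, Theorem 4.1(a) gives

$$
\mathcal M_{\rm shared}\le\mathrm{MMD}(\overline P_1,\overline P_2)+C(\log^qp)/p.
$$

So any larger minimal MMD must come from a difference between the laws of the norms. Under (A3), the first term vanishes.

### 4.2 Lower Bounds

**Theorem 4.3 (Matching examples).** *For all $p\ge p_0$ and $S\ge2$, there are sites satisfying (A1)–(A3) with $\mathcal M_{\rm shared}\ge c\rho_1(p,S)$. There are also such sites with $\mathcal M_{\rm own}\ge c(\log p)/p$.*

**Corollary 4.4 (Exact rates).** *Let $p\ge p_0$ and $S\ge2$, and take suprema over sites satisfying (A1)–(A3). For $q=1$,*

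$$
\sup\mathcal M_{\rm shared}\asymp\rho_1(p,S),\qquad
\sup\mathcal M_{\rm own}\asymp\frac{\log p}p .
$$

*For general fixed $q$, the first supremum lies between $c\rho_1(p,S)$ and $C\rho_q(p,S)$. The second lies between $c(\log p)/p$ and $C(\log^qp)/p$.*

*Remarks:* A Gaussian random projection achieves $C\sqrt{\log(2S)/p}$ by inequality (7) below. In the worst case, optimizing a shared projection therefore gains a factor of nearly $\sqrt p/S$ when $S\ll\sqrt p$. It gains only a constant factor when $S\ge p^{1/2+\epsilon}$ for a fixed $\epsilon>0$. For $S\ge\sqrt p$, the bounds on $\mathcal M_{\rm shared}$ match for every fixed $q$.

### 4.3 Power of the Hypothesis Test

**Theorem 4.5 (Onset of power).** *Let $0<\alpha<1$.*

*(a) Suppose the allowed transformations include applying any $W\in\mathcal W$ to both sites. Against every pair satisfying (A1)–(A3), test (2) rejects with probability at most $\alpha$ whenever*

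$$
\min(m,n)\le c\,p^2/\log^{2q}p.
$$

*The same holds for every pair as in Corollary 4.2, with $c$ depending on $q$ and $\sigma$.*

*(b) Let $q=1$ and $p\ge p_0$, and let the allowed transformations be the shared or the site-specific projections. There is a pair satisfying (A1)–(A3) against which test (2) rejects with probability at least $1-2/p$ whenever $\min(m,n)\ge C_\alpha\,p^2\log^3p$.*

*Remarks:* Part (a) bounds the actual rejection probability, so no better analysis of (2) can avoid it. It holds against every pair in the class, including the mutually singular pair of Section 1. Part (b) shows that the exponent 2 cannot be raised.

## 5 Examples

**Design and Overall Goals.** The sites in Theorem 4.3 make two conflicting demands on a projection. Fix a subspace $V\subset\mathbb R^p$ of dimension $k$, with orthogonal projector $\Pi$. Matching the real parts of the characteristic functions will require $|\Pi W|^2\asymp k/p$. Matching the imaginary parts will require $|\Pi W|^2$ to be much smaller.

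**The symmetric component.** Let

$$
\Gamma=\tfrac12N(0,\Pi)+\tfrac12N(0,2I-\Pi).
$$

This law satisfies (A1), and its projection reveals the size of $\Pi W$.

**The tilted component.** For a unit vector $a$, a scale $r>0$ and $|\theta|\le1$, let $T(a,r,\theta)$ be the law of $rY$, where $Y$ has density $1+\theta\sin\langle a,y\rangle$ with respect to $\gamma_p$. Given a list of unit vectors $\mathbf a=(a_1,\dots,a_J)$, set

$$
r_0^2=\frac32,\qquad r_j^2=\frac{2j-1}{2J}\quad(1\le j\le J),
$$

$$
\Lambda_{\mathbf a}=\frac1{2J}\sum_{j=1}^J\Big[T(a_j,r_j,1)+T(a_j,r_0,-r_j/r_0)\Big].
$$

Each direction $a_j$ has its own scale $r_j$. The Gaussian kernel can separate $J$ scales at a cost of $e^{-CJ}$. One site can therefore constrain logarithmically many directions, which produces the logarithm for $S\le\sqrt p$.

**The sites.** Choose lists $\mathbf a_1,\dots,\mathbf a_{S-1}$, each consisting of $J$ unit vectors in $V$. Define

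$$
P_s=\tfrac12\Gamma+\tfrac12\Lambda_{\mathbf a_s}\quad(s<S),\qquad
P_S=\text{law of }O\mathbf x, \tag{3}
$$

where $\mathbf x\sim P_1$ and $O$ is an independent Haar orthogonal matrix.

## 6 Conclusions

Whitened high-dimensional sites with matching norms and a mild tail condition can always be aligned closely by a low-dimensional projection. A small minimal MMD is therefore weak evidence that they share structure. We determined the worst-case rate exactly for one-dimensional projections and the Gaussian kernel.

The results have several limits. For $q\ge2$, a logarithmic gap remains, except for shared projections with $S\gtrsim\sqrt p$. The upper bounds assert existence and do not supply an efficient algorithm. Theorem 4.5 concerns threshold (2) and does not cover bootstrap calibration. Finally, the results concern dimension reduction at large $p$, so they do not bear on the twelve-protein experiment of [1].

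---

# Supplementary Material

## A Preparatory Results

Besides the Borsuk–Ulam theorem and McDiarmid's inequality, we use the following published facts.

**(F1) Convex conditioning [18, 19].** Let $\nu$ be $\gamma_D$ conditioned on a nonempty open convex set. Then $\mathrm{Cov}(\nu)\preceq I$. Every affine function $Y$ satisfies $(\mathbb E_\nu|Y|)^2\ge c_*\mathbb E_\nu Y^2$, where $c_*>0$ is universal.

**(F2) Gaussian inequalities [20].** If $G$ is standard Gaussian and $f$ is Lipschitz, then $\mathrm{Var}f(G)\le\mathbb E|\nabla f(G)|^2$. If $f_1,\dots,f_N$ are $L$-Lipschitz, then

$$
\mathbb E\max_jf_j(G)\le\max_j\mathbb Ef_j(G)+L\sqrt{2\log N}.
$$

**(F3) Müntz distance formula [21].** Let $\lambda_0,\dots,\lambda_J$ be distinct and positive. In $L^2(0,\infty)$, the distance from $e^{-\lambda_jy}$ to the span of the other $e^{-\lambda_iy}$ is

$$
\frac1{\sqrt{2\lambda_j}}\prod_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}.
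$$

**(F4) Relative deviations [22, Section 5].** Let $P_n$ be the empirical measure of $n\ge2$ independent draws from $P$. With probability at least $1-\delta$, every set $A$ in a class of VC dimension $d\ge1$ satisfies

$$
\tfrac12P(A)-\zeta\le P_n(A)\le2P(A)+\zeta,\qquad \zeta=C\,\frac{d\log n+\log(1/\delta)}n .
$$

**Lemma A.1 (Localization).** *For $f_1,\dots,f_k\in L^1(\gamma_D)$, there is a probability measure $\nu$ with $\int f_j\,d\nu=\int f_j\,d\gamma_D$ for all $j$ and $\mathrm{tr}\,\mathrm{Cov}(\nu)\le k+1$.*

*Proof.* If $D\le k+1$, take $\nu=\gamma_D$. Otherwise, subtract constants so that $f=(f_1,\dots,f_k)$ has mean zero.

Call a nonempty open convex set $K$ *balanced* if $\int_Kf\,d\gamma_D=0$. The whole space is balanced. Let $v(K)$ be the trace of the covariance of $\gamma_D(\cdot\mid K)$, and let $v_*$ be its infimum over balanced sets. Choose a balanced $K$ with $v(K)\le v_*+c_*/D$. Let $\nu=\gamma_D(\cdot\mid K)$ have mean $b$ and covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_D$.

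For a unit vector $u$ in the span of the top $k+1$ eigenvectors, put

$$
K_u=\{x\in K:\langle u,x-b\rangle>0\}.
$$

This set is nonempty, open and convex. The map $u\mapsto\int_{K_u}f\,d\gamma_D$ is continuous from a $k$-sphere to $\mathbb R^k$. It is odd because $K$ is balanced. By Borsuk–Ulam it vanishes at some $u$, and then both $K_u$ and $K_{-u}$ are balanced.

Let $Y=\langle u,x-b\rangle$. The law of total variance, Jensen's inequality and (F1) give

$$
v(K)\ge v_*+\mathbb E_\nu\big(\mathbb E_\nu[Y\mid\mathrm{sign}\,Y]\big)^2
\ge v_*+(\mathbb E_\nu|Y|)^2\ge v_*+c_*\lambda_{k+1}.
$$

Hence $\lambda_{k+1}\le1/D$. Since $\lambda_1\le1$ by (F1), we obtain $v(K)\le k+1$. $\square$

Define $\Phi:\mathbb R^q\to H$ by $\Phi(u)(t)=e^{i\langle t,u\rangle}$. For $P$ satisfying (A1) and $A\in\mathbb R^{p\times q}$, set

$$
F_P(A)=\mathbb E\,\Phi(A^T\mathbf x/\sqrt p).
$$

Then $F_P(\sqrt p\,W)$ is the characteristic function of $P^W$. From now on, $G$ is a standard Gaussian $p\times q$ matrix independent of $\mathbf x$. The vector $G^T\mathbf x/\sqrt p$ has law $\overline P$, so $\mathbb EF_P(G)$ is the characteristic function of $\overline P$.

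We have $|e^{iy}-1|\le|y|$ and $|e^{iy}-1-iy|\le y^2/2$ for real $y$. Also $\int\langle t,u\rangle^4d\gamma_q=3|u|^4$ and $\mathbb E|Y^T\mathbf x|^2=|Y|^2$ for $Y\in\mathbb R^{p\times q}$. Therefore

$$
\|F_P(A+Y)-F_P(A)\|\le\frac{|Y|}{\sqrt p},\qquad
\|F_P(A+Y)-F_P(A)-DF_P(A)Y\|\le\frac{|Y|^2}p. \tag{4}
$$

**Lemma A.2 (Rounding).** *Let $f_1,\dots,f_k$ be real functions on $\mathbb R^{p\times q}$ with $\mathbb E|f_j(G)|<\infty$. There are a probability measure $\nu$ and $W\in\mathcal W$ such that $\int f_j\,d\nu=\mathbb Ef_j(G)$ for all $j$, and every $P$ satisfying (A1) obeys*

$$
\Big\|F_P(\sqrt p\,W)-\int F_P\,d\nu\Big\|\le\frac{2(k+q^2+1)}p.
$$

*Proof.* Apply Lemma A.1 to the $f_j$ together with the $q^2$ entries of $A^TA$. Let $A_0$ be the mean of $\nu$, and let

$$
\kappa=\int|A-A_0|^2d\nu\le k+q^2+1.
$$

Expand $F_P$ around $A_0$. The linear term integrates to zero, so (4) gives $\|\int F_P\,d\nu-F_P(A_0)\|\le\kappa/p$.

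Put $\Sigma=A_0^TA_0/p$. Since $\int A^TA\,d\nu=pI$, the matrix $I-\Sigma$ is positive semidefinite with trace $\kappa/p$. Take a polar decomposition $A_0/\sqrt p=W\Sigma^{1/2}$ with $W\in\mathcal W$. Then

$$
|W-A_0/\sqrt p|=|I-\Sigma^{1/2}|\le\mathrm{tr}(I-\Sigma)=\kappa/p.
$$

By (4), $\|F_P(\sqrt p\,W)-F_P(A_0)\|\le\kappa/p$. Add the two bounds. $\square$

**Lemma A.3 (Few coordinates fluctuate).** *Under (A1), $\mathbb E\|F_P(G)-\mathbb EF_P(G)\|^2\le q/p$.*

*Moreover, for $U\ge T\ge1$ there is a subspace $E\subset H$ of dimension at most $C(TU)^q$, not depending on $P$, such that*

$$
\mathbb E\big\|\pi\big(F_P(G)-\mathbb EF_P(G)\big)\big\|^2\le\frac Cp\Big(e^{-T^2/4}+\overline P(|u|>U)\Big), \tag{5}
$$

*where $\pi$ is the orthogonal projector onto $E^\perp$.*

*Proof.* For $e\in H$, the gradient of $\langle e,F_P(A)\rangle$ in the $l$-th column of $A$ is

$$
p^{-1/2}\,\mathbb E\big[\langle e,\partial_l\Phi(A^T\mathbf x/\sqrt p)\rangle\,\mathbf x\big].
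$$

The coordinates of $\mathbf x$ are orthonormal in $L^2(P)$. By Bessel's inequality, the squared norm of this gradient is at most $p^{-1}\mathbb E\langle e,\partial_l\Phi(A^T\mathbf x/\sqrt p)\rangle^2$.

Apply (F2) and sum over an orthonormal basis of $E^\perp$. For any finite-dimensional $E$, this gives

$$
\mathbb E\big\|\pi\big(F_P(G)-\mathbb EF_P(G)\big)\big\|^2\le\frac1p\sum_{l=1}^q\int\|\pi\,\partial_l\Phi(u)\|^2\,d\overline P(u). \tag{6}
$$

The function $\partial_l\Phi(u)(t)=it_le^{i\langle t,u\rangle}$ has norm one. Taking $E=\{0\}$ proves the first claim.

For the second, let $N=\lceil e^2TU\rceil$. Let $E$ consist of the complex polynomials in $t$ of degree at most $N$, multiplied by $\mathbf 1\{|t|\le T\}$. Its real dimension is $2\binom{N+q}q\le C(TU)^q$.

For $|u|\le U$ and $|t|\le T$, the Taylor polynomial of $e^{i\langle t,u\rangle}$ of degree $N-1$ has error at most $(TU)^N/N!\le e^{-N}$. Since $N\ge T^2$, every $|u|\le U$ satisfies

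$$
\|\pi\,\partial_l\Phi(u)\|^2\le e^{-2N}+\int_{|t|>T}t_l^2\,d\gamma_q\le Ce^{-T^2/4}.
$$

For $|u|>U$, use the bound one. Substituting into (6) proves (5). $\square$

## B Upper Bounds

**Proof of Theorem 4.1.** Write $D_s(A)=F_{P_s}(A)-\mathbb EF_{P_s}(G)$. By (1),

$$
\mathrm{MMD}(P_s^W,\overline P_s)=\|D_s(\sqrt p\,W)\|.
$$

*Part (a), $S\le\sqrt p$.* Let $\ell=\log(2\sqrt p/S)$, which is at least $\log2$. Use Lemma A.3 with $T=\sqrt{8\ell}$ and $U=BT$. Then $\dim E\le C\ell^q$ and $e^{-T^2/4}=S^2/(4p)$. By (A2),

$$
\overline P_s(|u|>U)\le\frac1p+\Pr(|Z|>T)\le\frac1p+2^{q/2}e^{-T^2/4}.
$$

Thus (5) gives $\mathbb E\|\pi D_s(G)\|\le CS/p$.

Apply Lemma A.2 to the following functions, for each site $s$:

- the coordinates of $D_s$ in an orthonormal basis of $E$;
- the function $\|\pi D_s\|$.

There are $k=S(\dim E+1)\le CS\ell^q$ functions in all. The component of $\int D_s\,d\nu$ in $E$ vanishes, so

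$$
\Big\|\int D_s\,d\nu\Big\|\le\int\|\pi D_s\|\,d\nu=\mathbb E\|\pi D_s(G)\|\le\frac{CS}p.
$$

Rounding adds at most $CS\ell^q/p$, which proves this case.

*Part (a), $S>\sqrt p$.* By (4) and Lemma A.3, each $\|D_s\|$ is $p^{-1/2}$-Lipschitz and has Gaussian mean at most $\sqrt{q/p}$. By (F2), every nonempty group $I$ of sites satisfies

$$
\mathbb E\max_{s\in I}\|D_s(G)\|\le\sqrt{\frac qp}+\sqrt{\frac{2\log|I|}p}. \tag{7}
$$

Divide the sites into $\lceil\sqrt p\rceil$ nonempty groups, each of size at most $2S/\sqrt p$. Apply Lemma A.2 with one function per group, namely $\max_{s\in I}\|D_s\|$.

For $s\in I$, the norm $\|\int D_s\,d\nu\|$ is then at most the right side of (7). Rounding adds at most $C/\sqrt p$. The total is at most $C\sqrt{\log(2S/\sqrt p)/p}$. The MMD also never exceeds 2, which completes this case.

*Part (b).* By enlarging $C$, we may assume $p$ is large. Repeat the first argument with $T=\sqrt{8\log p}$ and $U=(p/\log p)^{1/4}$.

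By (A1), $\overline P_s$ has second moment one, so $\overline P_s(|u|>U)\le U^{-2}$. Hence (5) gives $\mathbb E\|\pi D_s(G)\|\le C/(U\sqrt p)$. Rounding adds at most $CTU/p$. Both terms are at most $Cp^{-3/4}\log^{1/4}p$. $\square$

**Proof of Corollary 4.2.** At each site, $R^2=|\mathbf x|^2/p$ has mean one and variance at most $\sigma^2/p$. Chebyshev's inequality gives (A2) with $B=\max(3,\sqrt{1+\sigma})$. Taylor's formula around $R^2=1$ gives

$$
\big|\mathbb Ee^{-R^2|t|^2/2}-e^{-|t|^2/2}\big|\le\frac{|t|^4\sigma^2}{8p}.
$$

So $\mathrm{MMD}(\overline P_s,\gamma_q)\le C\sigma^2/p$. Apply Theorem 4.1(a) and note that $\rho_q(p,S)\ge c/p$. $\square$

## C Lower Bounds

We first check that the sites (3) satisfy the assumptions. The tilt $\sin\langle a,y\rangle$ is odd. Hence $T(a,r,\theta)$ and $N(0,r^2I)$ have the same second moments, the same law of the norm, and the same real part of the characteristic function.

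The mean of $T(a,r,\theta)$ is $r\theta e^{-1/2}a$, so the means cancel in pairs in $\Lambda_{\mathbf a}$. Its second moment matrix is $\frac1{2J}\sum_j(r_j^2+r_0^2)I=I$. This proves (A1) and (A3).

At each site, $|\mathbf x|^2$ is stochastically dominated by $2\chi_p^2$. Chebyshev's inequality gives $\Pr(2\chi_p^2>9p)\le1/p$, which proves (A2).

For $0\preceq M\preceq I_q$, define

$$
\Psi(M)=\tfrac12\det(I+M)^{-1/2}+\tfrac12\det(3I-M)^{-1/2},\qquad
\Theta(M)=\Psi(0)-\Psi(M).
$$

A Gaussian integral shows that $\int\widehat\Gamma(Wt)\,d\gamma_q(t)=\Psi(W^T\Pi W)$.

**Lemma C.1 (Real part).** *With $c_1=2^{-q/2-4}$, we have $c_1\,\mathrm{tr}M\le\Theta(M)\le\frac14\mathrm{tr}M$.*

*Proof.* Let $m_1,\dots,m_q\in[0,1]$ be the eigenvalues of $M$. For $z\in[0,1]$,

$$
\frac d{dz}\Theta(zM)=\frac14\sum_lm_l\left[\frac{\det(I+zM)^{-1/2}}{1+zm_l}-\frac{\det(3I-zM)^{-1/2}}{3-zm_l}\right].
$$

Each bracket is at most one. Since $\det(I+zM)\le2^q\le\det(3I-zM)$, each bracket is at least

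$$
2^{-q/2}\Big(\frac1{1+z}-\frac1{3-z}\Big)\ge2^{-q/2}\,\frac{1-z}2.
$$

Integrate over $z\in[0,1]$. $\square$

**Lemma C.2 (Imaginary part).** *There is $C_0\ge1$, depending only on $q$, with the following property. For every list $\mathbf a$ of $J$ unit vectors and every $W\in\mathcal W$,*

$$
\|\mathrm{Im}\,\widehat\Lambda_{\mathbf a}(W\cdot)\|\ge e^{-C_0J}x-C_0x^3,\qquad x=\max_j|W^Ta_j|.
$$

*Proof.* The imaginary part of the characteristic function of $T(a,r,\theta)$ at $\xi$ is

$$
\frac\theta2\Big(e^{-|r\xi-a|^2/2}-e^{-|r\xi+a|^2/2}\Big)=\theta e^{-1/2}e^{-r^2|\xi|^2/2}\sinh(r\langle\xi,a\rangle).
$$

Take $\xi=Wt$ and replace $\sinh y$ by $y$. We have $|\sinh y-y|\le|y|^3e^{|y|}$ and $x\le1$. The error in each component is therefore at most

$$
x^3(r|t|)^3e^{r|t|-r^2|t|^2/2}\le Cx^3,
$$

uniformly in $r$ and $t$. Averaging over the components, $\mathrm{Im}\,\widehat\Lambda_{\mathbf a}(Wt)$ is within $Cx^3$ of $\frac{e^{-1/2}}{2J}L(t)$, where

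$$
L(t)=\sum_{j=0}^J\langle t,b_j\rangle e^{-r_j^2|t|^2/2},\qquad
b_j=r_jW^Ta_j\ \ (j\ge1),\qquad b_0=-\sum_{j\ge1}b_j.
$$

Put $\lambda_j=r_j^2+\frac12$ and $g(y)=\sum_{j=0}^Jb_je^{-\lambda_jy}$. In polar coordinates with $y=|t|^2/2$,

$$
\|L\|^2=c_q\int_0^\infty y^{q/2}|g(y)|^2\,dy \tag{8}
$$

for a constant $c_q>0$.

All $\lambda_j$ lie in $[\frac12,2]$. For $i,j\ge1$ we have $|\lambda_i-\lambda_j|=|i-j|/J$ and $\lambda_0-\lambda_j\ge\frac12$. For $j\ge1$, the distance in (F3) is thus at least

$$
\frac14\,4^{-J}\,\frac{(j-1)!\,(J-j)!}{J^{J-1}}\ge\frac12(8e)^{-J}\ge50^{-J}.
$$

Here we used $(j-1)!(J-j)!\ge(J-1)!/2^{J-1}$ and $J!\ge(J/e)^J$.

Let $b=\max_{j\ge1}|b_j|$, so that $b\ge x/\sqrt{2J}$. Applying the distance bound to each coordinate of $g$ gives

$$
\int_0^\infty|g|^2\,dy\ge50^{-2J}b^2.
$$

Also $|g|\le2Jb$ everywhere. With $y_0=50^{-2J}/(8J^2)$, the interval $[0,y_0]$ contributes at most $\frac12 50^{-2J}b^2$ to this integral. So (8) gives

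$$
\|L\|^2\ge\tfrac12c_q\,y_0^{q/2}\,50^{-2J}b^2\ge e^{-CJ}x^2.
$$

The lemma follows for large enough $C_0$. $\square$

*Remark:* Take $J=1$ and compare $\Lambda_{\mathbf a}$ with its symmetrization. A uniformly random $W$ typically has $x\asymp p^{-1/2}$, so Lemma C.2 gives an MMD of at least $cp^{-1/2}$. Random projections therefore do not achieve the two-site rate of Theorem 4.1.

**Lemma C.3 (Conflict).** *Let $C_1=q/c_1$. Suppose the vectors $a_{s,j}\in V$ used in (3) satisfy*

$$
\max_{s,j}|\langle a_{s,j},y\rangle|\ge\eta|y|\quad\text{for all }y\in V,
$$

*and suppose that*

$$
\frac kp\le\frac{e^{-C_0J}}{2C_0C_1}. \tag{9}
$$

*Then for all $W,W'\in\mathcal W$,*

$$
\delta:=\max_{s<S}\mathrm{MMD}(P_s^W,P_S^{W'})\ge c\min\Big\{\frac kp,\ e^{-C_0J}\eta\sqrt{\frac kp}\Big\}.
$$

*Proof.* The function $\mathrm{Re}\,\widehat\Lambda_{\mathbf a}$ is radial and does not depend on the vectors in $\mathbf a$. The imaginary part is odd, so it disappears under the rotation average defining $P_S$. Hence

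$$
\widehat P_s(Wt)-\widehat P_S(W't)=\tfrac12\Big[\widehat\Gamma(Wt)-\mathbb E_O\widehat\Gamma(OW't)\Big]+\tfrac i2\,\mathrm{Im}\,\widehat\Lambda_{\mathbf a_s}(Wt), \tag{10}
$$

and the bracket is real.

Let $M=W^T\Pi W$ and $\overline\Theta=\mathbb E_O\Theta\big((OW')^T\Pi\,OW'\big)$. The matrix in this expectation has mean trace $qk/p$. Lemma C.1 gives

$$
c_1qk/p\le\overline\Theta\le qk/(4p).
$$

Integrating the real part of (10) against $\gamma_q$ gives $|\Theta(M)-\overline\Theta|\le2\delta$.

If $\delta>\overline\Theta/4$, the claim follows. Otherwise $\overline\Theta/2\le\Theta(M)\le3\overline\Theta/2$. Since $\mathrm{tr}M=|\Pi W|^2$, Lemma C.1 then gives

$$
2c_1q\,\frac kp\le|\Pi W|^2\le C_1\frac kp.
$$

By the left inequality, some column $w$ of $W$ has $|\Pi w|^2\ge2c_1k/p$. So for some site $s<S$,

$$
x:=\max_j|W^Ta_{s,j}|\ge\eta\sqrt{2c_1k/p}.
$$

By the right inequality and $a_{s,j}\in V$, we have $x^2\le C_1k/p$. Condition (9) now gives $C_0x^2\le\frac12e^{-C_0J}$. Lemma C.2 and the imaginary part of (10) yield $\delta\ge\frac14e^{-C_0J}x$. $\square$

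**Proof of Theorem 4.3.** We apply Lemma C.3 in three ranges of $S$.

*Range $2\le S\le\sqrt p$.* Let

$$
\ell=\log(2\sqrt p/S),\qquad J=\lceil\ell/(2C_0)\rceil,\qquad k=(S-1)J.
$$

Then $J\asymp\ell$ and $e^{-C_0J}\ge e^{-C_0}e^{-\ell/2}$. Therefore

$$
\frac kp\asymp\frac{S\ell}p=\frac{2\ell e^{-\ell}}{\sqrt p}\le\frac{Ce^{-C_0J}}{\sqrt p}. \tag{11}
$$

For $p\ge p_0$, this implies (9), and in particular $k\le p$.

Let the $k$ vectors $a_{s,j}$ be an orthonormal basis of $V$. We may take $\eta=k^{-1/2}$. By (11), the minimum in Lemma C.3 is at least $ck/p\asymp\rho_1(p,S)$.

*Range $\sqrt p<S<10\sqrt p$.* Use the example with $\lfloor\sqrt p\rfloor$ sites, and repeat one site as often as needed. This gives $c/\sqrt p\asymp\rho_1(p,S)$.

*Range $S\ge10\sqrt p$.* Take $J=1$, and let $\epsilon_0=e^{-C_0}/(2C_0C_1)$. Set

$$
d=\min\Big\{\Big\lfloor\log_5\frac S{2\sqrt p}\Big\rfloor,\ \lfloor\epsilon_0^2p\rfloor\Big\},\qquad h=\lfloor\sqrt{p/d}\rfloor,\qquad k=hd.
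$$

For $p\ge p_0$, we have $d\ge1$ and $\frac12\sqrt{pd}\le k\le\sqrt{pd}\le\epsilon_0p$. Thus (9) holds.

We use the standard block construction of polytopes approximating a ball. Split $V$ into $h$ orthogonal blocks of dimension $d$. In each block, take a $\frac12$-net of the unit sphere with at most $5^d$ points. There are at most $h5^d\le S/2\le S-1$ points in all. Assign them to the sites $s<S$, with repetitions if needed.

Every $y\in V$ has a block component of norm at least $|y|/\sqrt h$, so we may take $\eta=1/(2\sqrt h)$. Both terms in Lemma C.3 are then at least $c\sqrt{d/p}$. Since $d\asymp\min\{\log(2S/\sqrt p),p\}$, this is at least $c\rho_1(p,S)$.

*Site-specific projections.* Lemma C.3 allows $W'\ne W$. The example with $S=2$ therefore has $\mathcal M_{\rm own}\ge c\rho_1(p,2)=c(\log p)/p$. Repeating a site gives the same bound for every $S\ge2$. $\square$

**Proof of Corollary 4.4.** Under (A3), all $\overline P_s$ coincide. Theorem 4.1(a) and the triangle inequality bound $\mathcal M_{\rm shared}$. Applying that theorem to each site separately bounds $\mathcal M_{\rm own}$. The lower bounds are Theorem 4.3. $\square$

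## D Power of the Hypothesis Test

**Proof of Theorem 4.5(a).** By Theorem 4.1(a) or Corollary 4.2, there is a nonrandom $W$ with

$$
\mathrm{MMD}(P_1^W,P_2^W)\le C(\log^qp)/p.
$$

For small enough $c$, the sample size condition makes this at most $n^{-1/2}+m^{-1/2}$.

At this $W$, consider the difference of the two empirical characteristic functions. Let $Y$ be its distance in $H$ from its expectation. Then

$$
\widehat{\mathcal M}\le n^{-1/2}+m^{-1/2}+Y,\qquad
\mathbb EY\le\sqrt{1/n+1/m}\le n^{-1/2}+m^{-1/2}.
$$

Rejection in (2) therefore requires $Y-\mathbb EY>\sqrt{2(1/n+1/m)\log(1/\alpha)}$. Changing one observation changes $Y$ by at most $2/n$ or $2/m$, according to its sample. By McDiarmid's inequality, this event has probability at most $\alpha$. $\square$

**Proof of Theorem 4.5(b).** Let $L=8\sqrt{\log p}$ and $\epsilon=1/(pL^2)$. Define

$$
P=\frac\epsilon2\big(\delta_{L\sqrt p\,e_1}+\delta_{-L\sqrt p\,e_1}\big)+(1-\epsilon)\,N\Big(0,\frac{I-e_1e_1^T}{1-\epsilon}\Big),
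$$

and let $Q$ be the rotation average of $P$. The pair satisfies (A1) and (A3). For large $p$ it satisfies (A2), because $\epsilon=o(1/p)$ and the Gaussian component exceeds $3\sqrt p$ in norm with exponentially small probability.

*Target.* The law $Q$ puts mass $\epsilon$ uniformly on the sphere of radius $L\sqrt p$. A coordinate of a uniform point on the sphere of radius $\sqrt p$ has density bounded below on $[0,3]$, uniformly for large $p$. So for every unit $w'$ and both $j=1,2$,

$$
Q\big(|\langle w',\mathbf x\rangle-jL|\le1\big)\ge\tau,\qquad
\tau:=c\,\epsilon/L\asymp\frac1{p\log^{3/2}p}.
$$

*Source.* For every unit $w$, at most one of the two projected atoms of $P$ is positive. One of the disjoint intervals $I_j=(jL-L/2,\,jL+L/2)$, $j=1,2$, therefore contains neither atom. The Gaussian component has variance at most 2 in direction $w$. For that $j$,

$$
P(\langle w,\mathbf x\rangle\in I_j)\le e^{-L^2/16}=p^{-4}.
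$$

*Samples.* Slabs in $\mathbb R^p$ have VC dimension $O(p)$. Apply (F4) to each sample with $\delta=1/p$. When $\min(m,n)\ge p^2\log^3p$, the additive error is $\zeta\le C/(p\log^2p)=o(\tau)$. With probability at least $1-2/p$, the bounds hold for all slabs in both samples.

On this event, fix any $w,w'$ and choose $j$ as above. The function $f=\mathcal K(jL,\cdot)$ has norm one in the reproducing kernel Hilbert space. Its average over the projected target sample is at least $e^{-1/2}(\tau/2-\zeta)$. Its average over the projected source sample is at most $2p^{-4}+\zeta+e^{-L^2/8}$.

For large $p$, the difference is at least $\tau/5$. Since $w,w'$ were arbitrary, $\widehat{\mathcal M}\ge\tau/5$. This exceeds the threshold in (2) once $\min(m,n)\ge C_\alpha\,p^2\log^3p$ with $C_\alpha$ large enough. $\square$
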